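# Nearly Half the Offline Optimum with Metron in Unknown, Slowly Drifting Matching Markets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study online matching with Poisson arrivals and hidden departures, where both distributions are unknown and vary with time. Durations are new better than used in expectation and, at each time, share one law up to a known scale for each vertex type. The weight function is known, and the time unit bounds every mean duration. We propose Metron, an algorithm with competitive ratio $1/2-O(\varepsilon\ln(1/\varepsilon))$ when arrival rates and duration quantiles change at relative rate at most $\varepsilon^9$ and the horizon is at least $\varepsilon^{-7}$. The bound has no additive term and does not depend on the market size, the number of types or the range of the weights. Over long horizons, $1/2$ is optimal even for known, stationary distributions. We also find a sharp threshold. If the mean of the common duration law has a known positive lower bound, a horizon-independent ratio is attainable whenever the relative rate of change of the arrival rates is bounded by some $L<1$. For every $L>1$, no such ratio exists.**

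***Index Terms*—Online optimization, online matching, unknown durations, distribution drift, competitive ratio**

## I. Introduction

A car-hailing platform pairs participants who arrive over time and leave without notice. An early match may waste a better partner, and a late one may never happen. The right balance depends on distributions that the platform does not know and that keep changing.

Chen, Zheng and Yu [1] asked whether an online algorithm can adapt to such changes with a provable competitive ratio. Their framework, Ostasos, selects among candidate algorithms and restarts when it detects a change. With bounded rewards, it inherits the ratio of its best candidate, less a regret term. This leaves two questions. What ratio is attainable at all when the distributions are unknown and varying? How fast may they vary?

For known, stationary arrival rates and exponential durations, Arnosti, Niazadeh, Nuti and Simon [2] recently proved that the optimal ratio is $1/2$. Estimating the rates and running their policy does not answer our questions. A type may never appear twice, and most of the optimum may lie on edges too rare to be observed before the distributions have moved.

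The first contribution of this paper is Metron, which approaches the ratio $1/2$ under slow drift without knowing the distributions (Theorem 1). It works on general graphs, for Poisson arrivals and the durations described in Section III-A. The tolerated drift depends only on the accuracy, and the total change over the horizon is unrestricted.

The second contribution is the method. Every type, including types not yet seen, learns prices at its own scale from a short log. Every pair of types then meets a quota, measured by replaying the recent past with that pair inserted. Both steps are analyzed one type or pair at a time, so no uniform convergence over types is needed.

The third contribution is a threshold (Theorems 3 and 4). For exponential durations with a common known mean, a constant ratio is possible when the relative drift of the arrival rates stays bounded below the abandonment rate. It is impossible when the drift may exceed that rate.

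## II. A Motivating Example

Let all durations be exponential with mean 1, and let $\beta$ be small. Drivers arrive at rate $\beta$. Ordinary passengers arrive at rate $1/\beta$ and are worth 1. Premium passengers arrive at rate $\beta$ and are worth $R/\beta$. A passenger has value only to a driver who arrived earlier.

Over a long horizon, the offline optimum earns about $1+R$ per driver. Consider two candidates. One matches each driver as soon as possible and earns about 1. The other waits for a premium passenger and earns about $R$.

For small $\beta$, a log of fixed length almost never contains a premium passenger. Observed rewards therefore favor the first candidate, whose ratio $1/(1+R)$ can be arbitrarily small.

Using the first candidate for a fraction $q$ of the drivers earns about $q+(1-q)R$. Only $q=1/2$ secures half the optimum for every $R$. Metron therefore controls how often each type is matched. The difficulty is to do so for infinitely many interacting types at once.

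## III. An Optimization Framework

### A. Problem Statement and Preliminaries

**Definition 1 (Market).** Vertices arrive during $[0,T]$ as a Poisson process with intensity $\lambda_t(d\theta)\,dt$, where each $\lambda_t$ is a finite measure on a standard Borel type space $\Theta$.

- A vertex of type $\theta$ arriving at time $t$ is *present* during $[t,t+m(\theta)Y)$. Here $m(\theta)\in(0,1]$, and $Y$ is drawn independently with survival function $S_t(b)=\Pr(Y>b)$ and mean $\mu_t$.
- If $v$ arrives while $u$ is present, they share an edge of weight $w(\theta_u,\theta_v,\xi_{uv})\ge0$. The noises $\xi_{uv}$ are independent and uniform on $[0,1]$, and $w$ is integrable under $\lambda_0\times\lambda_0\times d\xi$.
- A present, unmatched vertex is *available*. Two adjacent available vertices may be matched at any time.

The algorithm knows $T$, $w$ and $m$. It observes types, edge weights and departures of unmatched vertices as they occur. It knows neither $\lambda_t$ nor $S_t$. Its competitive ratio is $\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$, where OPT is the maximum weight of a matching in the realized graph.

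Bipartite markets have zero weights within each side. One type per side and $m\equiv1$ give the Poisson version of the problem in [1].

**Assumption 1.** *For every $t$, we have $0<\mu_t\le1$ and $\int_b^\infty S_t\le\mu_tS_t(b)$ for all $b\ge0$.*

The first condition fixes the time unit. The second, called *new better than used in expectation*, covers exponential, uniform and deterministic durations. Without some restriction on durations, even one waiting vertex admits no constant ratio [8].

**Definition 2 (Drift).** The *arrival drift* is at most $L$ if $\lambda_s\le e^{L|s-t|}\lambda_t$ for all $s,t$. The *duration drift* is at most $L$ if $S_s(b)\le S_t(be^{-L|s-t|})$ for all $s,t,b$.

Assumption 1 says that $G(b)=\int_b^\infty S_t$ satisfies $G'\le-G/\mu_t$. It gives

$$\int_b^\infty S_t\le\mu_te^{-b/\mu_t},\qquad \int_0^bS_t\ge\mu_t\big(1-S_t(b)\big).\tag{1}$$

Comparing $S_t(b)$ with its averages over $[b-\mu_t,b]$ and $[b-1,b]$ yields

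$$S_t(b)\le e^{1-b/\mu_t}\quad(b\ge0),\qquad S_t(b)\le\mu_te^{1-b}\quad(b\ge1).\tag{2}$$

We use two standard facts about a Poisson process $\Pi$ with finite intensity $\Lambda$.

- *Mecke's formula* [15, Theorem 4.1]: $\mathbb E\sum_{x\in\Pi}F(x,\Pi-x)=\int\mathbb EF(x,\Pi)\Lambda(dx)$ for $F\ge0$. It can be iterated, and it allows independent marks on vertices and edges.
- *Compensation:* a sum over arrivals of nonnegative predictable terms has the same mean as its compensator, the corresponding integral against $\Lambda$. For bounded terms, their mean squared difference equals the expected sum of the squared terms.

### B. Metron Design

Let $1/\varepsilon$ be a sufficiently large integer. All constants in $O(\cdot)$ are absolute. Set

$$K=\varepsilon^{-6},\quad B=\varepsilon^{-1},\quad \eta=\varepsilon^2/2,\quad \kappa=\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil,\quad g_k=e^{-k\varepsilon}\ \ (1\le k\le\kappa).$$

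Note that $g_k\ge\varepsilon/2$. Metron splits $[0,T]$ into equal *epochs* of length $H\in[\varepsilon^{-7},2\varepsilon^{-7}]$ and restarts in each.

**Algorithm 1: One Epoch of Metron**

1. Match nobody during three consecutive periods of length $2K$. Call their arrivals the three *logs*.
2. If the first log has fewer than $\varepsilon^{-5}$ vertices, declare the epoch *thin*. For the rest of it, ignore earlier vertices and match each arrival along its heaviest positive edge to an available vertex, if there is one.
3. Otherwise, let $\hat S$ be the empirical survival function of $\min(Y,2K)$ over the first $\varepsilon^{-5}$ vertices. Put $\hat\mu=\int\hat S$ and $c(\theta)=\hat\mu\,m(\theta)$. Run Algorithm 2, and then run Algorithm 3 on $J=\lfloor(H-6K)/B\rfloor$ blocks of length $B$.

Algorithm 2 gives edges *ranks* in $\{1,\dots,\kappa\}$. The aim is that an arrival has about $\varepsilon$ edges of each rank in expectation. An edge of rank $k$ is then its first choice with probability about $g_k$.

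Each type $\theta$ owns a resource $(\theta,0)$ of capacity 1 and resources $(\theta,k)$ of capacity $\varepsilon g_k$. Write $C_r$ for the capacity of resource $r$. Each resource has a left-continuous price path $p_\sigma(r)$, indexed by a *clock* $\sigma\in[0,K]$.

A *proposal* $(\theta,\theta',w,\sigma)$ consists of an earlier type, a later type, a weight and a clock. Its rank is the smallest $k$ maximizing

$$g_k\big(w-p_\sigma(\theta,0)-p_\sigma(\theta',0)-p_\sigma(\theta',k)\big),\tag{3}$$

provided the maximum is positive. Otherwise it is unranked and has no flow. A proposal of rank $k$ has *flow* $f=c(\theta)g_k$ and uses the three resources in (3). Its *load* on such a resource $r$ is $a=f/C_r$. We order proposals by weight, breaking ties by clock.

**Algorithm 2: Price-Based Ranking**

1. Give each vertex of the second and third logs a fair coin, a fresh noise $\xi$, and a clock $\sigma$ equal to half its arrival offset in its log. A vertex of type $\tilde\theta$ submits one proposal to every type $\theta$.
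   - On heads it submits $(\theta,\tilde\theta,w(\theta,\tilde\theta,\xi),\sigma)$. If ranked, this *charges* $(\theta,0)$.
   - On tails it submits $(\tilde\theta,\theta,w(\tilde\theta,\theta,\xi),\sigma)$. If its rank is $k$, this charges $(\theta,0)$ and $(\theta,k)$.
2. Start all prices at 0 and process the second log in clock order. Between charges, $dp/d\sigma=-\eta p$. A charge with load $a$ and weight $w$ updates
$$p\leftarrow p+\eta a(p+\varepsilon w).\tag{4}$$
3. Freeze the price paths. A proposal *passes* $r$ if the third-log proposals above it charge $r$ with total load at most $(1+6\varepsilon)K$. A ranked proposal is *kept* if it passes its three resources.

Algorithm 3 rations the kept edges. A *triple* is $y=(\theta,\theta',k)$.

**Algorithm 3: Quota-Based Matching in Block $j$**

1. Ignore vertices that arrived before the block. Call $y$ *open* if $\sum_{i<j}U_i(y)<g_kJ/2$.
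2. When $v$ arrives, give each of its edges an independent uniform clock, making it a proposal. The edge $(u,v)$ is *active* if it is kept with some rank $k$ and $(\theta_u,\theta_v,k)$ is open.
3. Match $v$ to the available vertex whose active edge has the smallest rank, if there is one. Break ties by arrival time.
4. After the block, define $U_j(y)$ by a replay. Draw $s$ uniformly in the block and $Z$ with density $\hat S/\hat\mu$. Insert a *probe* of type $\theta$ that arrives at $s$ and never leaves. Insert a probe of type $\theta'$ at $t=s+m(\theta)Z$. Declare their common edge active with rank $k$, and generate their other edges as in step 2. Set $U_j(y)=1$ if $t$ lies in the block and the probes are matched together, and $U_j(y)=0$ otherwise.

The random inputs of step 4 are drawn once per block and shared by all triples. The replay agrees with the real run until a probe is matched, so it needs no unobserved duration.

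Prices and counters are evaluated only on demand. Their recursions involve only types observed in the epoch. Hence an epoch with $n$ vertices needs $\mathrm{poly}(n,1/\varepsilon)$ real operations and evaluations of $w$ and $m$.

### C. Theoretical Analysis

Throughout this subsection, Assumption 1 holds and both drifts are at most $\varepsilon^9$. Fix an epoch, and let $\lambda$ and $\mu$ be the values of $\lambda_t$ and $\mu_t$ at its start. Within the epoch, $\lambda_t$ and $\mu_t$ stay within a factor $e^{\delta}$ of these values, where $\delta=2\varepsilon^2$.

Put $\nu(d\theta)=\mu\,m(\theta)\lambda(d\theta)$. For measurable $\pi\ge0$, let

$$\rho_\pi(\theta',z)=\int\nu(d\theta)\Pr\big(w(\theta,\theta',\xi)-\pi(\theta)-\pi(\theta')>z\big),$$

and define

$$V=\inf_{\pi}\Big\{\int\pi\,d\lambda+\int\lambda(d\theta')\int_0^\infty\big(1-e^{-\rho_\pi(\theta',z)}\big)dz\Big\}.\tag{5}$$

This is a dual form of the relaxation with presence constraints used in [2]. The types present at time $t$ form a Poisson process, whose intensity we call $\nu_t$.

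**Lemma 1.** *(i) Suppose $\nu_t\le A\nu$ throughout the epoch, with $A\ge1$. Then the edges of OPT whose later endpoint arrives in the epoch have expected weight at most $A(e^\delta H+1)V$. (ii) One may take $A=1+O(\varepsilon^2)$.*

Call $\hat S$ *accurate* if $\|\hat S-S_t\|_1\le C_0\varepsilon^2\mu$ throughout the epoch, for a suitable absolute constant $C_0$. In that case $\hat\mu=(1\pm O(\varepsilon^2))\mu$ and $c\le2$.

**Lemma 2.** *Given that the epoch is not thin, $\hat S$ is accurate with probability $1-O(\varepsilon)$. If $\lambda(\Theta)>\varepsilon$, the epoch is thin with probability $O(\varepsilon)$. If $\lambda(\Theta)\le\varepsilon$, a thin epoch earns at least $(1-O(\varepsilon))HV$ in expectation.*

Given the logs, let $x_k(\theta,\theta')$ be the probability that an edge from $\theta$ to a later $\theta'$ is kept with rank $k$. Let $\omega_k(\theta,\theta')$ be the expectation of its weight times the indicator of that event.

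**Lemma 3.** *Condition on an accurate $\hat S$. There is a set $\Theta^*$, depending only on the logs and the market, such that every $\theta\in\Theta^*$ satisfies*

$$\int\lambda(d\tilde\theta)\,c(\tilde\theta)\,x_k(\tilde\theta,\theta)\le(1+8\varepsilon)\varepsilon\quad\text{for all }k,\tag{6}$$

$$\int\lambda(d\tilde\theta)\sum_kg_k\big[c(\theta)x_k(\theta,\tilde\theta)+c(\tilde\theta)x_k(\tilde\theta,\theta)\big]\le1+8\varepsilon.\tag{7}$$

*Moreover, $\mathbb EW^*\ge(1-O(\varepsilon))V$, where*

$$W^*=\iint_{\Theta^*\times\Theta^*}c(\theta)\sum_kg_k\,\omega_k(\theta,\theta')\,\lambda(d\theta)\lambda(d\theta').$$

**Lemma 4.** *Given the logs, with $\hat S$ accurate, Algorithm 3 earns at least $(1/2-O(\varepsilon\ln(1/\varepsilon)))HW^*$ in expectation.*

The lemmas are proved in Appendices A–D.

**Theorem 1.** *Let $1/\varepsilon$ be a sufficiently large integer. Suppose that Assumption 1 holds, both drifts are at most $\varepsilon^9$, and $T\ge\varepsilon^{-7}$. Then Metron satisfies*

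$$\mathbb E[\mathrm{ALG}]\ge\Big(\frac12-O\big(\varepsilon\ln\tfrac1\varepsilon\big)\Big)\,\mathbb E[\mathrm{OPT}].$$

*Proof.* Given that an epoch is not thin, Lemmas 2–4 show that its expected reward is at least

$$\big(1/2-O(\varepsilon\ln(1/\varepsilon))\big)HV.\tag{8}$$

By Lemma 2, a thin epoch either has probability $O(\varepsilon)$ or also earns this much. So (8) holds unconditionally. By Lemma 1, the epoch contributes at most $(1+O(\varepsilon^2))HV$ to $\mathbb E[\mathrm{OPT}]$. Summing over epochs proves the claim. □

The matching upper bound is known [2], [3]. We include its short proof for our model.

**Theorem 2.** *For $T\ge1$, no online algorithm guarantees a ratio above $1/(2-1/T)$, even for known, stationary distributions and exponential durations.*

*Proof.* Take the market of Section II with $R=1$. Let $\tau$ be the time for which a driver is available. The premium passengers arriving in this time have expected total weight $\mathbb E\tau$. The driver abandons unmatched with probability $\mathbb E\tau$. Its expected reward is thus at most $\Pr(\text{matched})+\mathbb E\tau\le1$.

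As $\beta\to0$, competition between drivers vanishes. A driver arriving at $s$ then earns $2-e^{-(T-s)}$ offline in the limit. The average over $s$ is at least $2-1/T$. □

**Remark:** As the drift tends to zero and the horizon grows, not knowing the distributions costs nothing in the worst-case ratio. The convergence is uniform over type spaces, arrival volumes and weight functions.

## IV. Applying Metron to Fast-Changing Markets

Under faster drift, we run Metron on a shorter time scale. The duration law may now change arbitrarily, provided its mean stays in a known range.

**Theorem 3.** *Suppose that Assumption 1 holds, $T\ge1$, and $\mu_t\ge\mu_{\min}$ for a known $\mu_{\min}>0$. There is an algorithm that knows neither the distributions nor $L$ and has competitive ratio $\Omega(\mu_{\min}(1-L))$ whenever the arrival drift is at most $L<1$.*

*Proof.* Fix an absolute $\varepsilon$ for which (8) is at least $HV/3$. Let $h=\min(\varepsilon^9,\mu_{\min}/2)$.

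Simulate a market with the same arrivals in which type $\theta$ has duration exactly $h\,m(\theta)$. Use real edge weights where they exist, and fresh noises otherwise. With $h$ as the time unit, this market satisfies the hypotheses of Theorem 1. Run Metron on it, and execute each simulated match whose earlier endpoint is really present.

The simulation is independent of the real durations. By (1), $\Pr(Y>h)\ge1-h/\mu_{\min}\ge1/2$. Each epoch therefore earns at least $HV/6$, where $H$ and $V$ refer to the simulated market.

By (2), the real presence intensity satisfies

$$\nu_t\le m\lambda_t\int_0^\infty e^{Lb}e^{1-b}\,db=\frac{e\,m\lambda_t}{1-L}.$$

In the original time unit, the simulated market has $\nu=hm\lambda$. Hence $\nu_t\le A\nu$ with $A=2e/(h(1-L))$. The proof of Lemma 1(i) uses the durations only through this inequality. The epoch thus contributes at most $3AHV$ to the real optimum, and the ratio is at least $1/(18A)$. □

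**Theorem 4.** *For every $L>1$ there is a bipartite market with arrival drift $L$, $m\equiv1$ and exponential durations of mean 1 on which every online algorithm has ratio at most $C(L)\,T^{1/L-1}$ for $T\ge3$. This holds even if the distributions are known.*

*Proof.* Left vertices arrive at rate $e^{-Lt}$. Right vertices have types $z\ge0$ and intensity $Le^{L(t-z)}dz\,dt$. An edge between a left vertex and a right vertex of type $z$ has weight $e^z$, which is integrable because $L>1$.

Let $M$ be the maximum of $e^{z-t'}$ over right vertices, where $t'$ is the arrival time. Then $\Pr(M>x)\le Tx^{-L}$, so $\mathbb EM\le T^{1/L}L/(L-1)$.

Take a left vertex arriving at $s$, and fix all randomness except its duration. If it never left, the algorithm would either never match it, or match it at some time $t$ to a right vertex with $t'\le t$. That match occurs with probability $e^{s-t}$, so its expected weight is at most $e^sM$. Integrating against $e^{-Ls}ds$ gives

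$$\mathbb E[\mathrm{ALG}]\le T^{1/L}L/(L-1)^2.$$

With positive probability depending only on $L$, a left vertex arrives in $[0,1]$. For each integer $2\le n\le T$, the first such vertex departs in $[n,n+1)$ with probability at least $(1-1/e)e^{-n}$. Independently, a right vertex with $z\ge n-1$ arrives in $[n-1,n)$ with probability at least $1-1/e$. The departure events are disjoint, so $\mathbb E[\mathrm{OPT}]$ is at least $T-2$ times a positive constant depending on $L$. □

**Remark:** The critical drift is $L=1$, whether or not the distributions are known. Above it, the worth of a waiting vertex can grow as fast as its survival probability decays, and only the offline optimum can exploit this.

## V. Related Work

**Non-stationary online optimization:** Periodic restarting is a standard response to drift [14], and Ostasos [1] restarts on detected changes. These works assume bounded rewards and control an additive regret. Our guarantee is purely multiplicative and allows unbounded weights.

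**Online matching with departures:** For known, stationary rates, constant ratios were obtained in [4], [5]. The ratio $1/2$ was proved for one waiting type [3], for equal departure rates [6], and in general [2]. The deletion argument in Step 2 of Appendix D is adapted from [2, Lemma 3.3]. Truong and Wang [7] obtain $1/4$ for known time-varying rates when one side waits for a deterministic time. Random horizons beyond the exponential case are studied in [8], [9].

**Online matching from samples:** One sample per distribution yields $1/2$ for a single item [10] and for matching with one-sided vertex arrivals [11]. In our problem both endpoints are random, departures are hidden, and no sample has the law of the future. Serving each edge at half its planned rate is the idea of online contention resolution [12]. Multiplicative prices [13] and discarding light edges [16] are also established tools. What we add is their scale-free use on unseen types, and replay quotas in place of acceptance probabilities computed from a known distribution.

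## VI. Conclusion

In Poisson markets satisfying Assumption 1, Metron approaches the optimal ratio $1/2$ under slow, unknown drift. When the mean of the common duration law lies in a known range, constant ratios persist for arrival drift below 1 and vanish above it. We do not settle $L=1$ or the exact ratio for $0<L<1$, and abrupt changes in arrival rates lie outside our model. The exponents in Theorem 1 are too large for direct practical use, and we report no experiments.

## Appendix

### A. Proof of Lemma 1

(i) Fix $\pi\ge0$. For an arrival $v$, let $Z_v$ be the maximum of $(w_{uv}-\pi(\theta_u)-\pi(\theta_v))^+$ over present $u$, or 0 if there is none. Every edge $(u,v)$ has weight at most $\pi(\theta_u)+\pi(\theta_v)+Z_v$.

Each endpoint of the edges in question is used once, and it is present at the start of the epoch or arrives during it. Since $\nu\le\lambda$, the $\pi$-terms have expected sum at most $(A+e^\delta H)\int\pi\,d\lambda$.

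For $v$ of type $\theta'$, we have $\Pr(Z_v>z)\le1-e^{-A\rho_\pi(\theta',z)}\le A(1-e^{-\rho_\pi(\theta',z)})$. By Mecke's formula, $\mathbb E\sum_vZ_v$ is at most $Ae^\delta H$ times the second term of (5). Take the infimum over $\pi$.

(ii) Put $L=\varepsilon^9$. Substituting $m(\theta)b$ for the age of a present vertex gives

$$\nu_t(d\theta)\le m(\theta)\lambda_t(d\theta)\int_0^{t/m(\theta)}e^{Lb}\,S_{t-m(\theta)b}(b)\,db.$$

By the duration drift, the range $b\le1/\varepsilon$ contributes at most $e^{2L/\varepsilon}\mu_t$ to the integral. By (2), the rest contributes at most $\mu_t\int_{1/\varepsilon}^\infty e^{2Lb+1-b}db=O(\varepsilon^2)\mu_t$. □

### B. Proof of Lemma 2

Condition on the arrival times of a first log that is not thin, and let $\bar S=\mathbb E\hat S$. The duration drift and (1) give $\|\bar S-S_t\|_1=O(\varepsilon^2)\mu$ throughout the epoch. By (2), $\mathrm{Var}\,\hat S(b)\le\varepsilon^5e^{1-b/(2\mu)}$. Minkowski's inequality gives $\mathbb E\|\hat S-\bar S\|_1^2=O(\varepsilon^5\mu^2)$. Hence $\|\hat S-\bar S\|_1>\varepsilon^2\mu$ has probability $O(\varepsilon)$.

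If $\lambda(\Theta)>\varepsilon$, the size of the first log is Poisson with mean at least $1.5\,\varepsilon^{-5}$. Chebyshev's inequality gives the second claim.

Now let $\lambda(\Theta)\le\varepsilon$. Consider a positive edge whose endpoints arrive after the logs, at times $s$ and $s+b$. A thin epoch takes this edge if nobody else is present at $s$ and nobody else arrives before $s+b$. This has probability at least $1-O(\varepsilon)(1+b)$.

By (1), $\int_0^\infty bS_s(b/m)\,db\le m\mu_s$. Also by (1), the end of the epoch removes only $O(m\mu)$ from $\iint S_s(b/m)\,db\,ds$. Mecke's formula therefore bounds the expected reward below by $(1-O(\varepsilon))H\iint\mathbb Ew\,d\nu\,d\lambda$. Taking $\pi=0$ in (5) shows that the double integral is at least $V$. □

### C. Proof of Lemma 3

Every load satisfies $a\le2/\varepsilon$, so $\eta a\le\varepsilon$ and $a/K\le2\varepsilon^5$. In clock time, logged vertices with a given coin value have intensity within a factor $e^\delta$ of $\lambda$.

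Given the price paths, define a measure on the proposals submitted to the owner of $r$ by

$$M_r(F)=\frac1K\int_0^Kd\sigma\sum_{\text{coin}}\int\lambda(d\tilde\theta)\,\mathbb E_\xi\big[a\,\mathbf 1\{\text{the proposal lies in }F\text{ and charges }r\}\big].$$

Let $v_r=\int w\,dM_r$ and $W=\frac1K\int_0^Kd\sigma\iint\mathbb E_\xi[fw]\,d\lambda\,d\lambda$. Write $\sum_r$ for the sum over a type's resources, integrated against $\lambda$. Each ranked proposal uses three resources, so

$$\sum_rC_rv_r=3W.\tag{9}$$

*Step 1: $\mathbb EW\ge(1-O(\varepsilon))V$.* A price starts at 0 and stays nonnegative. Integrating its dynamics gives

$$\int_0^Kp_\sigma(r)\,d\sigma\le\sum_{\text{charges of }r}a(p+\varepsilon w).$$

Let $\Gamma_\sigma$ be the integral, over $\lambda\times\lambda\times d\xi$, of $c(\theta)$ times the positive part of the maximum in (3). For a ranked proposal, this integrand is $fw$ minus $f$ times its three prices. Apply compensation to the last display, multiply by $C_r/K$, and sum over $r$. With (9), this gives

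$$\frac1K\,\mathbb E\int_0^K\Big(\sum_rC_rp_\sigma(r)+\Gamma_\sigma\Big)d\sigma\le e^\delta(1+3\varepsilon)\,\mathbb EW.\tag{10}$$

Fix $\sigma$ and $\theta'$, and put $\pi=p_\sigma(\cdot,0)$. Let $s^*$ be the decreasing rearrangement of $(w(\theta,\theta',\xi)-\pi(\theta)-\pi(\theta'))^+$ under the atomless measure $c(\theta)\lambda(d\theta)d\xi$. Split the set where this function is positive into parts of mass $\varepsilon$, the last possibly smaller, in decreasing order of value.

On the $k$-th part, bound the maximum in (3) below by its $k$-th term. The contribution of $\theta'$ to $\Gamma_\sigma$, plus $\sum_k\varepsilon g_kp_\sigma(\theta',k)$, is then at least

$$\sum_{k\le\kappa}g_k\int_{(k-1)\varepsilon}^{k\varepsilon}s^*(x)\,dx\ge e^{-\varepsilon}(1-e^{-\kappa\varepsilon})\int_0^\infty e^{-x}s^*(x)\,dx.$$

The last integral equals $\int_0^\infty(1-e^{-(\hat\mu/\mu)\rho_\pi(\theta',z)})\,dz$. Since $\hat\mu/\mu\ge1-O(\varepsilon^2)$ and $e^{-\kappa\varepsilon}\le\varepsilon$, the integrand in (10) is at least $(1-O(\varepsilon))V$.

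*Step 2: each range of weights nearly respects capacity.* For $i\in\mathbb Z$, let $\ell_i=\varepsilon^22^{i-1}$ and $I_i=(\ell_i,2^i]$. Fix $r$, and consider

$$\Psi=\ln\big(\min(p,2^{i+1})+\varepsilon\ell_i\big).$$

At a charge with $w\in I_i$, we have $p<w\le2^i$, and the new price is at most $2^{i+1}$. By (4), $\Psi$ rises by at least $\ln(1+\eta a)\ge\eta a/(1+\varepsilon)$. Other charges do not lower $\Psi$. Between charges it falls at rate at most $\eta$, and its range has length at most $\ln(5\varepsilon^{-3})$.

Let $N_i$ be the total load of second-log charges with $w\in I_i$, divided by $K$. On every sample path,

$$N_i\le(1+\varepsilon)\Big(1+\frac{\ln(5\varepsilon^{-3})}{\eta K}\Big)\le1+2\varepsilon.$$

Its compensator $X_i$ is within a factor $e^\delta$ of $M_r(w\in I_i)$, and $\mathbb E(X_i-N_i)^2\le2\varepsilon^5\,\mathbb EX_i$. Put $\bar C=1+4\varepsilon$ and $e_i=(M_r(w\in I_i)-\bar C)^+$. Then

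$$e_i\le e^\delta(X_i-N_i-\varepsilon)^+\le e^\delta(X_i-N_i)^2/(4\varepsilon).$$

So $\mathbb Ee_i=O(\varepsilon^4)\,\mathbb EM_r(w\in I_i)$. Since $\sum_i2^i\mathbf 1\{w\in I_i\}\le4w/\varepsilon^2$, we obtain

$$\mathbb E\sum_i2^ie_i=O(\varepsilon^2)\,\mathbb Ev_r.\tag{11}$$

*Step 3: discarding light proposals costs little.* A proposal is in the *core* of $r$ if the proposals above it have $M_r$-mass at most $\bar C$. The order has no atoms under $M_r$, because clocks are continuous.

Suppose $M_r$ has total mass above $\bar C$, since otherwise every proposal is in the core. The core then has mass exactly $\bar C$. For some $w_0>0$, core weights are at least $w_0$ and all others are at most $w_0$. In particular $v_r\ge\bar Cw_0$.

Choose $i$ with $2^{i-1}<w_0/\varepsilon\le2^i$, so that $\ell_i<\varepsilon w_0$. Core proposals outside $I_i$ have weight above $2^i$, and hence mass at most $\varepsilon v_r/w_0$. Thus non-core proposals in $I_i$ have mass at most $e_i+\varepsilon v_r/w_0$. They contribute at most $2^ie_i+\varepsilon v_r$ to $v_r$.

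Every other non-core weight lies in some $(2^{l-1},2^l]\subset I_l$ with $2^l<2\varepsilon w_0$. Summing $2^l(\bar C+e_l)$ over these $l$ gives at most $4\varepsilon v_r+\sum_l2^le_l$.

By (11), non-core proposals contribute $O(\varepsilon)\,\mathbb Ev_r$ in expectation. By (9), proposals in the cores of all three of their resources carry at least $(1-O(\varepsilon))\,\mathbb EW$ in expectation.

*Step 4: the third log finds the cut.* Condition on the price paths. For a fixed set $F$ with $M_r(F)\le2$, consider its third-log load on $r$, divided by $K$. This has mean within a factor $e^\delta$ of $M_r(F)$ and variance $O(\varepsilon^5)$. By Chebyshev's inequality, a core proposal fails to pass $r$ with probability $O(\varepsilon^3)$.

Call $r$ *overloaded* if the proposals passing it have $M_r$-mass above $1+8\varepsilon$. In that case the top set of mass exactly $1+8\varepsilon$ has third-log load at most $(1+6\varepsilon)K$. This also has probability $O(\varepsilon^3)$.

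Let $\Theta^*$ be the set of types with no overloaded resource. Then (6) and (7) hold by definition. A proposal in all three cores is kept, and has both types in $\Theta^*$, with probability $1-O(\kappa\varepsilon^3)\ge1-O(\varepsilon)$. Steps 1 and 3 complete the proof. □

### D. Proof of Lemma 4

Write $\varepsilon'=\varepsilon\ln(1/\varepsilon)$. Let $o_j(y)$ indicate that $y=(\theta,\theta',k)$ is open in block $j$. Given the history before that block, let $P_j(y;s,t)$ be the probability that probes inserted at $s<t$ are matched together. Define

$$\phi_j(y)=\frac1{Bc(\theta)}\iint_{s<t\text{ in block }j}S_s\Big(\frac{t-s}{m(\theta)}\Big)P_j(y;s,t)\,ds\,dt.$$

Replacing $S_s$ by $\hat S$ gives the conditional mean of $U_j(y)$. By accuracy, the two differ by $O(\varepsilon^2)$. Martingale differences are orthogonal, and $J\ge\varepsilon^{-4}$. Hence, for both $\alpha_j=1$ and $\alpha_j=o_j(y)$,

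$$\mathbb E\Big|\frac1J\sum_j\alpha_j\big(U_j(y)-\phi_j(y)\big)\Big|=O(\varepsilon^2)=O(\varepsilon)g_k.\tag{12}$$

The quota rule gives

$$\min\Big\{\sum_jU_j(y),\frac{g_kJ}2\Big\}\le\sum_jo_j(y)U_j(y)\le\frac{g_kJ}2+1.\tag{13}$$

*Step 1: no type in $\Theta^*$ is matched much more than half the time.* Add one vertex of type $\theta$ at a uniform time in block $j$, with its true duration law. Let $q_j(\theta)$ be its probability of being matched, given the earlier history. Applying Mecke's formula to its partner gives

$$q_j(\theta)\le e^\delta\int\lambda(d\tilde\theta)\sum_k\Big[c(\theta)x_k(\theta,\tilde\theta)\,(o_j\phi_j)(\theta,\tilde\theta,k)+c(\tilde\theta)x_k(\tilde\theta,\theta)\,(o_j\phi_j)(\tilde\theta,\theta,k)\Big].$$

By (12) and (13), every triple satisfies $\mathbb E(\frac1J\sum_jo_j\phi_j-g_k/2)^+=O(\varepsilon)g_k$. With (7), every $\theta\in\Theta^*$ therefore satisfies

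$$\mathbb E\Big(\frac1J\sum_jq_j(\theta)-\frac12\Big)^+=O(\varepsilon).\tag{14}$$

*Step 2: an unmatched probe is chosen often.* Fix $\theta'\in\Theta^*$, the history before block $j$, and $s<t$. Let $\mathcal A$ be the event that the first probe is unmatched just before $t$.

Call a real vertex of the block a *rival* if it is present at $t$ and has an active edge of rank at most $k$ to the second probe. By (6), accuracy and Lemma 1(ii), the expected number of rivals is $\rho\le(1+O(\varepsilon))k\varepsilon$. Let $N$ count the rivals that are unmatched just before $t$.

Deleting such a vertex changes no match made before $t$. It thus preserves $\mathcal A$ and lowers $N$ by one. Being a rival depends only on the vertex's own data and its edge to the second probe. Mecke's formula gives

$$(n+1)\Pr(\mathcal A,N=n+1)\le\rho\Pr(\mathcal A,N=n)\qquad(n\ge0).$$

Iterating and summing yields $\Pr(\mathcal A)\le e^\rho\Pr(\mathcal A,N=0)$. On the last event the probes are matched together. As $k\varepsilon=O(\ln(1/\varepsilon))$,

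$$P_j(y;s,t)\ge(1-O(\varepsilon'))\,g_k\Pr(\mathcal A).\tag{15}$$

*Step 3: a rarely matched type is often available.* Write $m=m(\theta)$. Insert the first probe alone at $s$, and let $\tau\in[0,\infty]$ be the age at which it is matched. With a true duration, it would be matched with probability $\mathbb ES_s(\tau/m)$. By (1),

$$\int_0^\infty S_s(b/m)\Pr(\tau\ge b)\,db\ge m\mu_s\big(1-\mathbb ES_s(\tau/m)\big).$$

Now average over $s$. By (1), ages beyond the end of the block contribute $O(m\mu/B)$. Also $m\mu_s/c(\theta)=1\pm O(\varepsilon^2)$ and $\Pr(\mathcal A)=\Pr(\tau\ge t-s)$. Together with (15), this gives

$$\phi_j(y)\ge g_k\big(1-q_j(\theta)-O(\varepsilon')\big).\tag{16}$$

*Step 4: quotas are nearly filled.* Let $\theta,\theta'\in\Theta^*$. Use (12) and (13), followed by (16) and (14):

$$\mathbb E\,\frac1J\sum_jo_j\phi_j\ \ge\ \mathbb E\min\Big\{\frac1J\sum_j\phi_j,\frac{g_k}2\Big\}-O(\varepsilon)g_k\ \ge\ g_k\Big(\frac12-O(\varepsilon')\Big).$$

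Given the rank of an active edge, its weight does not affect whether it is chosen. Mecke's formula for pairs therefore bounds the expected reward of the blocks below by

$$e^{-2\delta}B\iint c(\theta)\sum_k\omega_k(\theta,\theta')\;\mathbb E\sum_j(o_j\phi_j)(\theta,\theta',k)\;\lambda(d\theta)\lambda(d\theta').$$

Restricting to $\Theta^*\times\Theta^*$ gives at least $(1/2-O(\varepsilon'))BJW^*$. Finally, $BJ\ge(1-O(\varepsilon))H$. □

## References

[1] W. Chen, J. Zheng, and H. Yu, "Dynamically choosing the candidate algorithm with Ostasos in online optimization," in *IEEE INFOCOM*, 2021.

[2] N. Arnosti, R. Niazadeh, P. Nuti, and F. Simon, "Dynamic matching with abandonment: Optimal guarantees via static priority policies," arXiv:2610.12991, 2026.

[3] K. Kessel, A. Saberi, A. Shameli, and D. Wajc, "The stationary prophet inequality problem," in *ACM EC*, 2022.

[4] N. Collina, N. Immorlica, K. Leyton-Brown, B. Lucier, and N. Newman, "Dynamic weighted matching with heterogeneous arrival and departure rates," in *WINE*, 2020.

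[5] A. Aouad and Ö. Sarıtaç, "Dynamic stochastic matching under limited time," *Operations Research*, 2022.

[6] N. Arnosti and F. Simon, "Greedy dynamic matching," preprint, 2025.

[7] V.-A. Truong and X. Wang, "Prophet inequality with correlated arrival probabilities, with application to two sided matchings," arXiv:1901.02552, 2019.

[8] R. Alijani, S. Banerjee, S. Gollapudi, K. Munagala, and K. Wang, "Predict and match: Prophet inequalities with uncertain supply," arXiv:2001.06779, 2020.

[9] G. Giambartolomei, F. Mallmann-Trenn, and R. Saona, "IID prophet inequality with random horizon: Going beyond increasing hazard rates," arXiv:2407.11752, 2024.

[10] A. Rubinstein, J. Z. Wang, and S. M. Weinberg, "Optimal single-choice prophet inequalities from samples," in *ITCS*, 2020.

[11] "Optimal single-sample prophet inequalities for matching with vertex arrivals and combinatorial auctions with XOS valuations," arXiv:2612.42074.

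[12] T. Ezra, M. Feldman, N. Gravin, and Z. G. Tang, "Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models," arXiv:2002.09807, 2020.

[13] N. R. Devanur, K. Jain, B. Sivan, and C. A. Wilkens, "Near optimal online algorithms and fast approximation algorithms for resource allocation problems," in *ACM EC*, 2011.

[14] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Operations Research*, 2015.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[16] J. Feldman, N. Korula, V. Mirrokni, S. Muthukrishnan, and M. Pál, "Online ad assignment with free disposal," in *WINE*, 2009.
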